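# Limits of Matrix Domination: Recognizing Volume Expansion in Three-Player Games is ∀ℝ-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** For small step-sizes, Multiplicative Weights Update (MWU) in a game $G$ expands volume in the cumulative payoff space wherever a certain polynomial $C_G$ is positive. Optimistic MWU (OMWU) does so wherever $C_G$ is negative. Such expansion certifies Lyapunov chaos. Cheung and Tao proved that a bimatrix game has $C_G\ge0$ everywhere exactly when it satisfies *matrix domination*, a condition on its $2\times2$ subgames.

We show that this characterization has no counterpart for three players. First, for every $n\ge7$ there is an $n\times n\times2$ game in which $C_G\ge0$ fails, although it holds in every proper subgame. Second, deciding whether a three-player game has $C_G\ge0$ everywhere is complete for the universal theory of the reals, and so is deciding whether $C_G>0$ everywhere. Third, for suitable fixed payoffs of two players, the convex set of payoffs of the remaining player that give $C_G\ge0$ has no linear or semidefinite description of any size. All three results also hold with the sign reversed, as needed for OMWU.

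## 1 Introduction

Learning algorithms in games can be very sensitive to their starting points, and one would like to detect this from the payoffs alone. Volume analysis offers a way to do so. It reduces a sufficient condition for chaos to a polynomial inequality, and for two players this inequality is completely understood. This paper determines what happens when a third player joins. Proofs omitted from the main text are in the appendices.

**Volume Expansion.** One step of MWU with step-size $\varepsilon$ multiplies volume in the cumulative payoff space by $1+C_G\varepsilon^2+O(\varepsilon^3)$, where $C_G$ is a polynomial in the current mixed strategies. For OMWU the second term has the opposite sign. Cheung and Piliouras [CP19, CP20] showed that volume expansion throughout a region gives Lyapunov chaos there: nearby trajectories separate exponentially while they stay in the region. They applied this to MWU in zero-sum games and to OMWU in coordination games.

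**Matrix Domination.** Cheung and Tao [CT20] identified all bimatrix games with $C_G\ge0$ everywhere. They are the games whose zero-sum part dominates their coordination part on each $2\times2$ submatrix. This condition involves only subgames of bounded size, and it can be checked in polynomial time. When one player's payoffs are fixed, it is a finite system of linear inequalities in the other's.

For more players, they gave sufficient conditions for graphical games and potential games. They also proved that, at each single profile, $C_G$ is a sum of two-player terms. This suggests the question we study:

> *Can matrix domination be extended to an exact characterization for multi-player games?*

**Our Contributions.** For graphical games it can (Proposition 1). For general games, each of the three features above is lost already with three players, for MWU and for OMWU alike.

- *No subgame test.* For every $n\ge7$, some $n\times n\times2$ game violates the sign condition, yet deleting any one strategy restores it (Theorem 7).
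- *No efficient test, unless $\mathsf P=\forall\mathbb R$.* The sign condition is $\forall\mathbb R$-complete, and hence coNP-hard, for three-player games with explicitly listed rational payoffs. It stays hard under the promise that volume either strictly expands everywhere or strictly contracts somewhere (Theorem 9).
- *No linear or semidefinite program.* There is a $57\times52\times6$ example in which two players' payoffs are fixed and the admissible payoffs of the other form a convex set that is not a projection of a spectrahedron (Theorem 10). This needs no complexity assumption.

The difficulty is that $C_G$ is far from an arbitrary polynomial. Its sign must be right on every face of the strategy space, and on small faces it is very rigid. We construct a game in which $C_G$ has the right sign everywhere and vanishes on a high-dimensional affine slice passing through the interior. Near that slice we can then plant arbitrary systems of bilinear equations.

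Our results concern the volume certificate. A game that fails it may still be chaotic for other reasons. The payoffs in our reduction have polynomially many bits, but their magnitudes need not be polynomially bounded.

**Further Related Work.** The closest work is [CT20]. We know of no earlier lower bound for recognizing the sign of $C_G$. For continuous-time dynamics and a different volume form, Legacci, Mertikopoulos and Pradelski [LMP24] showed that the volume-preserving games are the harmonic games, a linear condition for any number of players.

Other conditions used in learning are hard to recognize in richer models. These include monotonicity of polynomial games [LSSV25] and the Minty condition in succinct games with many players [AFSZ25].

Many questions about three-player Nash equilibria are $\exists\mathbb R$-complete [SŠ17, BH20]. As in [BH20], we let two players hold the variables of a bilinear system while the strategies of the third correspond to its equations. Here no equilibrium condition constrains the players, so the constraints must come from $C_G$ itself. We also use the standard device of producing tiny numbers by repeated squaring [BC09, SŠ17]. Theorem 10 relies on a theorem of Bodirsky, Kummer and Thom [BKT26].

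## 2 Preliminary

We write $e_j$ for a unit vector, $\mathbf 1$ for the all-ones vector and $A_j$ for row $j$ of $A$. Norms are Euclidean.

**Covariances.** For a vector $x$ with sum $1$, possibly with negative entries, let $E_xf=x\cdot f$ and

$$\mathrm{Cov}_x(f,g)=E_x[fg]-E_xf\,E_xg=\sum_{j<j'}x_jx_{j'}(f_j-f_{j'})(g_j-g_{j'}).\tag{1}$$

Put $V_x(f)=\mathrm{Cov}_x(f,f)$ and $m(x)=\sum_{j<j'}x_jx_{j'}$. Given rows $j,j'$ and columns $k,k'$, let $\Delta A=A_{jk}+A_{j'k'}-A_{jk'}-A_{j'k}$. Define

$$\langle A,B\rangle_{x,y}=\sum_{j<j',\ k<k'}x_jx_{j'}y_ky_{k'}\,\Delta A\,\Delta B .$$

This form vanishes on the *trivial matrices* $f\mathbf 1^{\mathsf T}+\mathbf 1g^{\mathsf T}$. By (1) and bilinearity,

$$\begin{aligned}\langle fg^{\mathsf T},f'g'^{\mathsf T}\rangle&=\mathrm{Cov}_x(f,f')\,\mathrm{Cov}_y(g,g'),\\ \langle A,B\rangle&=\sum_jx_j\mathrm{Cov}_y(A_j,B_j)-\mathrm{Cov}_y(A^{\mathsf T}x,B^{\mathsf T}x).\end{aligned}\tag{2}$$

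**The Function $C_G$.** Let $U^{ik}$ be the payoff matrix of Player $i$ against Player $k$, averaged over the mixed strategies of all other players. By [CT20, Observation 8 and Theorem 13],

$$C_G=-\sum_{i<k}\big\langle U^{ik},(U^{ki})^{\mathsf T}\big\rangle_{x_i,x_k}.\tag{3}$$

Deleting strategies restricts this polynomial to a face of the strategy space.

**Definition 1.** Let $s\in\{1,-1\}$. A game is *$s$-expanding* if $sC_G\ge0$ at every fully mixed profile, or equivalently at every profile. It is *strictly $s$-expanding* if $sC_G>0$ at every fully mixed profile.

The sign $s=1$ corresponds to MWU and $s=-1$ to OMWU. In a strictly $s$-expanding game, the corresponding algorithm is Lyapunov chaotic in each bounded region of the cumulative payoff space, for all sufficiently small step-sizes [CT20, Lemma 2].

As in [CT20], a *graphical game* is one whose payoffs are sums of bimatrix edge-games. For two players, the following is their Theorem 7.

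**Proposition 1.** *A graphical game is $s$-expanding if and only if every edge-game $(A,B)$ has $s\,\Delta A\,\Delta B\le0$ for all $j,j',k,k'$.*

*Proof.* Each $U^{ik}$ differs from its edge matrix by a trivial matrix, so (3) gives sufficiency. For necessity, let two players mix over two strategies each, and let the others play pure strategies. Only one product $\Delta A\,\Delta B$ survives in (3). ∎

**Complexity and Constants.** The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to real solvability of polynomial equations and inequalities. The class $\forall\mathbb R\supseteq\mathsf{coNP}$ consists of their complements.

Our construction fixes seven small parameters in the order

$$1/L,\quad\theta,\quad\gamma,\quad\rho,\quad\tau,\quad\eta,\quad\eta'.$$

From now on, $O(\cdot)$ bounds absolute values and $\Omega(\cdot)$ denotes a lower bound. The hidden positive factors may depend on the input and on parameters already fixed. They never depend on the strategy profile, on the parameter being chosen, or on later parameters.

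These factors and their reciprocals are at most $2^{\mathrm{poly}}$ in the input size. They come from explicit estimates and from rational linear systems of polynomial size. So each parameter can be taken to be $2^{-\mathrm{poly}}$, and the construction runs in polynomial time.

**Lemma 2.** *Let $y$ be a distribution, and let $t=O(1)$ be a vector whose nonzero entries have absolute value $\Omega(1)$. Then $|t\cdot y|=O\big(m(y)+(t\cdot y)^2\big)$. If $t$ has no zero entry, then $m(y)+(t\cdot y)^2=\Omega(1)$.*

*Proof.* Let $y_k$ be the largest entry of $y$. Then $1-y_k\le1-\|y\|^2=2m(y)$, so $t\cdot y=t_k+O(m(y))$. If $t_k=0$, this is the first claim. Otherwise $m(y)$ or $|t\cdot y|$ is $\Omega(1)$, which gives both claims. ∎

## 3 Tools for Constructing Three-Player Games

### 3.1 First Tool: Forcing Full Support

Let $n\ge6$, and index rows and columns by $0,\dots,n$. Let $y^*$ be uniform. Let $x^*$ be the distribution with $x^*_0=x^*_1$ and $x_j^*=\theta$ for $j\ge2$. Write $d=\|(x,y)-(x^*,y^*)\|$. Set

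$$b_0=0,\qquad b_1=-\tfrac{n(n-1)}2,\qquad b_k=n+1-k\quad(2\le k\le n).$$

Then $E_{y^*}b=0$ and $b_1^2>b_2^2>\dots>b_n^2>b_0^2$. Let $D$ be the nonnegative matrix whose only nonzero entries are

$$D_{kk}=\theta^2,\quad D_{k+1,k}=b_k^2-\theta x_k^*\quad(1\le k<n),\qquad D_{nn}=1.$$

It satisfies $(D^{\mathsf T}x^*)_k=\theta b_k^2$ for every $k$. Define

$$T=(I-\mathbf 1x^{*\mathsf T})\,D\,(I-y^*\mathbf 1^{\mathsf T}),\qquad P(x,y)=V_x(Ty)+V_y(T^{\mathsf T}x).$$

Note that $Ty^*=0$ and $T^{\mathsf T}x^*=0$. The function $P$ acts as a penalty. If $P=0$ and rows $0,1$ are both played, then column $1$ must be played, then row $2$, then column $2$, and so on.

**Lemma 3.** *For all distributions $x,y$, we have $x_0x_1d^2=O(P)$.*

The penalty can also vanish where $x_0x_1=0$. We deal with those points by adding a rank-one matrix. Let $a_0=1$, $a_1=-1$ and $a_j=jL$ for $j\ge3$. Choose $a_2$ so that

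$$\mathrm{Cov}_{x^*}(a,Db)=0.\tag{4}$$

Appendix A shows that $a_2$ exists and lies in $[2L/|b_1|,L]$. Let $f=e_0-e_1$ and

$$\mu=\frac{V_{x^*}(a)V_{y^*}(b)}{V_{x^*}(f)},\qquad\nu=\frac{V_{x^*}(a)}{\theta x_0^*},\qquad M=\frac{\mu}{\gamma^2}+\frac{\nu}{2\gamma}.$$

For a vector $h$, define

$$K=ab^{\mathsf T},\quad F=MT+(\nu e_0-M\gamma f)\mathbf 1^{\mathsf T},\quad H=MT+\mathbf 1h^{\mathsf T},\quad Q=T+\gamma f\mathbf 1^{\mathsf T},$$

$$\Psi(x,y)=V_x(a)V_y(b)+\mathrm{Cov}_x(Fy,Qy)+\mathrm{Cov}_y(H^{\mathsf T}x,Q^{\mathsf T}x).\tag{5}$$

**Lemma 4.** *One can choose $\gamma$ and $h$ so that $\Psi(x^*,y^*)=0$ and $\Psi=\Omega\big((m(x)+m(y))\,d^2\big)$ for all distributions $x,y$.*

### 3.2 Second Tool: Signed Mixtures of Strategies

We now enlarge the interior zero of $\Psi$ to a slice of dimension $p$, where $n\ge8p+6$. For each $i\in\{1,\dots,p\}$, reserve eight *private* rows among $6,\dots,n$, disjoint for different $i$. Call four of them *moving* and four *resting*.

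Put $t_i=a_2+i\rho$. Let $\pi_i$ be the vector that equals $-\rho$ on the moving rows of $i$, is otherwise supported on $\{2,3,4,5\}$, has sum $1$, and satisfies

$$E_{\pi_i}[a-t_i]=E_{\pi_i}[(a-t_i)^2]=E_{\pi_i}[(a-t_i)\,Db]=0.\tag{6}$$

Products of vectors are entrywise. Appendix A shows that $\pi_i$ exists and equals $e_2+O(\rho)$.

Add $p$ new rows. Extend $a,f$ and all the matrices above so that the $i$-th new row is the $\pi_i$-combination of the old rows. The entries of the extended $a$ are distinct.

For a distribution $x$ on all rows, let $u\in\mathbb R^p$ list its masses on the new rows, and set

$$\bar x=x|_{\rm old}+\sum_iu_i\pi_i,\qquad d=\|(\bar x,y)-(x^*,y^*)\|,\qquad\omega=m(y)+V_x(Qy).$$

Then $Ty=O(d)$ and $T^{\mathsf T}x=O(d)$. Let $\Psi^+$ denote (5) for the extended data.

**Lemma 5.** *For small $\rho$, we have $\Psi^+=\Omega(\omega d^2)$, and $\Psi^+=0$ when $d=0$. Moreover, $\langle K,T\rangle=O(d)$.*

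**The Base Game.** Players 1 and 2 choose a row and a column. Player 3 chooses $l\in\{0,\dots,\max(p,1)\}$ according to a distribution $z$. Put $\sigma_0=-1$ and $\sigma_l=1$ for $l\ge1$. When Player 3 chooses $l$, the payoff matrices of the game $G_0$ are

$$U_1=K+\tau\sigma_lF,\qquad U_2=-sK+\tau\sigma_lH,\qquad U_3=-s\sigma_lQ/\tau .$$

Let

$$\zeta=E_z\sigma,\qquad\delta^2=d^2+\zeta^2,\qquad W=m(x)m(y)+(1-\zeta^2)\,\omega .$$

Here $\delta$ measures the distance to the slice, and $W$ sets the scale of $C_G$ near the boundary. If $d\le\theta/2$, then $m(x)$, $m(y)$ and $W$ are $\Omega(1)$. Otherwise $\delta=\Omega(1)$. Therefore

$$\text{a quantity that is both }O(W)\text{ and }O(\delta^2)\text{ is }O(W\delta^2).\tag{7}$$

**Proposition 6.** *For small $\tau$, we have $sC_{G_0}=\Omega(W\delta^2)$, and $C_{G_0}=0$ when $\delta=0$.*

*Proof.* Both $F$ and $H$ differ from $MT$ by trivial matrices, and $V_z(\sigma)=1-\zeta^2$. So (2) and (3) give

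$$sC_{G_0}=(1-\zeta^2)\Psi^++\zeta^2\langle K,K\rangle+(1-s)\tau M\zeta\langle K,T\rangle-s\tau^2M^2\zeta^2\langle T,T\rangle .$$

This vanishes when $\delta=0$. Since $a$ and $b$ have distinct entries, $\langle K,K\rangle=\Omega(m(x)m(y))$. By Lemma 5, the first two terms sum to

$$\Omega\big((1-\zeta^2)\,\omega d^2+\zeta^2m(x)m(y)\big).$$

For $d\le\theta/2$ this is $\Omega(\delta^2)$. For $d>\theta/2$ it is $\Omega(W)$, because $\omega\ge m(x)m(y)$. In both cases it is $\Omega(W\delta^2)$. The last two terms are $O(\tau W\delta^2)$ by Lemma 5 and (7). ∎

## 4 Results for Three-Player Games

### 4.1 First Lower Bound: Subgame Tests

By Proposition 1, a bimatrix game that is not $s$-expanding contains a $2\times2$ subgame that is not $s$-expanding. With three players, the smallest such subgame can be the entire game.

**Theorem 7.** *For each $s\in\{1,-1\}$ and $n\ge6$, there is an $(n+1)\times(n+1)\times2$ game that is not $s$-expanding, while all its proper subgames are $s$-expanding.*

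*Proof.* Take $G_0$ with $p=0$, and replace $K$ by $(1-\eta)K$ in $U_1$. This changes $sC$ by

$$-\eta\langle K,K\rangle+s\eta\tau M\zeta\langle K,T\rangle=O(\eta W).$$

At $\delta=0$ the new value is $-\eta\langle K,K\rangle<0$. If some strategy has probability zero, then $\delta\ge\theta$. There Proposition 6 gives $sC\ge(\Omega(1)-O(\eta))W\ge0$ for small $\eta$. ∎

### 4.2 Second Lower Bound: Computational Complexity

The next theorem plants an inner product of two bilinear maps on the slice. It is proved in Appendix B.

**Theorem 8.** *Let $s\in\{1,-1\}$, let $q,q':\mathbb R^p\times\mathbb R^p\to\mathbb R^r$ be rational bilinear maps, and let $\kappa>0$ be rational. One can construct in polynomial time a game $G$ of size $(9p+r+7)\times(8p+r+7)\times(p+1)$ with the following properties.*

*(a) If $q(u,v)\cdot q'(u,v)<0$ for some $u,v\ge0$, then $G$ is not $s$-expanding.*

*(b) If $q\cdot q'\ge\kappa(\|q\|+\|q'\|)^2>0$ at all entrywise positive $u,v$, then $G$ is strictly $s$-expanding.*

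*The payoffs of Players 1 and 3 depend only on $s$ and $q$. Player 2's payoff is $U_2+s\eta'B[q']$, where $\eta'>0$, and where $U_2$ and the linear map $B[\cdot]$ depend only on $s$ and $q$. Part (a) holds for every real $q'$ and every $\eta'>0$.*

**Theorem 9.** *Fix $N\ge3$ and $s\in\{1,-1\}$. For $N$-player normal-form games with rational payoffs written in binary, being $s$-expanding and being strictly $s$-expanding are both $\forall\mathbb R$-complete. It is $\forall\mathbb R$-hard even to distinguish strictly $s$-expanding games from games that are not $s$-expanding.*

Appendix C proves this by turning a polynomial system into a pair $q,q'$. The pair satisfies (a) if the system is solvable, and (b) if it is not. By Proposition 1, the threshold of three players is best possible unless $\mathsf P=\forall\mathbb R$.

### 4.3 Third Lower Bound: Linear and Semidefinite Programs

By (3), $C_G$ is affine in the payoffs of any one player. So, with the other payoffs fixed, those making the game $s$-expanding form a convex set. In a graphical game this set is a polyhedron.

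A *spectrahedral shadow* is a linear projection of the feasible set of a semidefinite program. Every polyhedron is one.

**Theorem 10.** *For each $s\in\{1,-1\}$, there are payoffs for Players 1 and 3 in a $57\times52\times6$ game such that the convex set $\mathcal K$ of Player 2's payoffs making the game $s$-expanding is not a spectrahedral shadow.*

*Proof.* A symmetric matrix $X$ is *copositive* if $v^{\mathsf T}Xv\ge0$ for all $v\ge0$. It is *strictly copositive* if the inequality is strict for nonzero $v\ge 0$. We use two published facts:

- The cone of $5\times5$ copositive matrices is not a spectrahedral shadow [BKT26].
- The affine functions nonnegative on a spectrahedral shadow form a spectrahedral shadow [GN09, Proposition 3.3]. In particular, the dual cone of a shadow is a shadow.

Apply Theorem 8 with $p=r=5$, $q(u,v)=(\sum_iu_i)\,v$ and $q'=Xq$. Let

$$\mathcal S=\{X\text{ symmetric}:\ U_2+sB[Xq]\in\mathcal K\}.$$

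By (a), every member of $\mathcal S$ is copositive. By (b) and compactness of the simplex, $\mathcal S$ contains a positive multiple of every rational strictly copositive matrix. These matrices are dense in the copositive cone, so that cone is the double dual of $\mathcal S$.

If $\mathcal K$ were a shadow, then its affine preimage $\mathcal S$ would be one, and so would the double dual of $\mathcal S$. This contradicts the first fact. ∎

## A Proofs in Section 3

Throughout, $L\ge|b_1|$ is large in terms of $n$, and $\theta$ is small in terms of $n$ and $L$.

**The entries of $T$.** Up to an additive constant, column $k$ of $T$ has entries $D_{jk}-(Dy^*)_j$. At $\theta=0$ these are multiples of $1/(n+1)$:

- They are zero in rows $0$ and $1$.
- They are positive where $D_{jk}\ne0$, which happens at most once per column.
- Elsewhere they equal $-b_{j-1}^2/(n+1)$ for $2\le j<n$, and $-5/(n+1)$ for $j=n$.

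The negative values are distinct. So for small $\theta$,

$$|T_{jk}-T_{j'k}|\ge\frac1{2n+2}\qquad\text{whenever }j\ne j'\text{ and }\{j,j'\}\ne\{0,1\}.\tag{8}$$

Up to an additive constant, row $j$ has entries $D_{jk}-\theta b_k^2$. Two of them with $D_{jk},D_{jk'}\in\{0,\theta^2\}$ differ by at least $\theta-\theta^2$. Any other two tend to different integers as $\theta\to0$. So Lemma 2 applies to the difference of any two columns. Summing with weights $y_ky_{k'}$ gives

$$m(y)=O\big(m(x)m(y)+V_y(T^{\mathsf T}x)\big)=O(m(x)+P).\tag{9}$$

**The entries of $a$.** After division by $\theta$, equation (4) reads

$$\sum_{j\ge2}a_j\Big((Db)_j-\theta\sum_kb_k^3\Big)=\theta x_1^*b_1 .$$

At $\theta=0$ we have $(Db)_2=b_1^3$. The numbers $(Db)_j$ for $j\ge3$ are then positive, with sum $\sum_{i<n}i^3=b_1^2$. Thus $3L/|b_1|\le a_2\le nL/|b_1|\le 2L/5$ at $\theta=0$.

For small $\theta$ we get $2L/|b_1|\le a_2\le L$. In particular, $|a_j-a_{j'}|\ge L/|b_1|$ for every pair other than $\{0,1\}$.

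As $\theta\to0$, we have $\mu\to V_{y^*}(b)\le\frac n{n+1}b_1^2$. So we may assume $\mu\le b_1^2$.

**Proof of Lemma 3.** Put $\xi=D(y-y^*)$ and $w=D^{\mathsf T}(x-x^*)$. Then $P=V_x(\xi)+V_y(w)$ and $\xi_0=w_0=0$. Assume $x_0x_1>0$, and let $\lambda=\sqrt{P/(x_0x_1)}$. By (1),

$$|\xi_1|\le\lambda,\qquad x_j\xi_j^2\le\lambda^2,\qquad y_ky_{k'}(w_k-w_{k'})^2\le\lambda^2 .$$

We must show $d=O(\lambda)$. Since $d\le2$, we may assume $\lambda\le\theta^{4n+4}$.

We prove by induction that $|y_k-y_k^*|\le\theta^{-4k}\lambda$ for $1\le k\le n$. The case $k=1$ follows from $\xi_1=\theta^2(y_1-y_1^*)$.

Suppose the bound holds up to some $k<n$. Then $y_1,\dots,y_k$ are within $\theta^4$ of $1/(n+1)$. So $y_k\ge1/(2n+2)$, and also $y_{k'}\ge1/(2n+2)$ for some $k'\in\{0,k+1,\dots,n\}$. Hence $w_k\ge w_{k'}-(2n+2)\lambda$. The definition of $D$ gives

$$w_{k'}\ge-\theta b_{k'}^2,\qquad w_k\le\theta^2+b_1^2x_{k+1}-\theta b_k^2 .$$

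Since $b_k^2-b_{k'}^2\ge1$, we get $b_1^2x_{k+1}\ge\theta/2$. Thus $x_{k+1}\ge\theta^2$ and $|\xi_{k+1}|\le\lambda/\theta$. Row $k+1$ of $D$ now yields

$$\theta^2|y_{k+1}-y^*_{k+1}|\le\lambda/\theta+b_1^2\theta^{-4k}\lambda,$$

which completes the induction.

It follows that $y-y^*=O(\lambda)$ and that every $y_k\ge1/(2n+2)$. Comparing $w_k$ with $w_0=0$ gives $w=O(\lambda)$. The block of $D$ on the indices $1,\dots,n$ is triangular with diagonal at least $\theta^2$. Hence $x-x^*=O(\lambda)$. ∎

**Proof of Lemma 4.** Let $R=V_x(a)V_y(b)-\mu V_x(f)$. Expand $R+L^2V_x(Ty)$ by (1). The coefficient of $x_jx_{j'}$ is

$$(a_j-a_{j'})^2V_y(b)+L^2\big((T_j-T_{j'})y\big)^2-\mu(f_j-f_{j'})^2 .$$

This is always at least $-4b_1^2$. For pairs other than $\{0,1\}$, use $V_y(b)\ge m(y)$, (8) and Lemma 2. They show that the coefficient is at least $c_nL^2-4b_1^2$, where $c_n>0$ depends only on $n$. We take $L$ large enough that this is at least $1$. Then

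$$R+L^2P\ge m(x)-(4b_1^2+1)\,x_0x_1.\tag{10}$$

Expanding (5) gives $\Psi=MP+S$, where

$$S=R+\gamma\nu\,\mathrm{Cov}_x(e_0-f/2,f)+\nu\,\mathrm{Cov}_x(e_0,Ty)+\mathrm{Cov}_y(h,T^{\mathsf T}x).$$

At $x=x^*$ the second and fourth terms vanish. The third equals

$$\nu x_0^*(Ty)_0=-V_{x^*}(a)\big(E_y[b^2]-E_{y^*}[b^2]\big).$$

Hence $S(x^*,y)=-V_{x^*}(a)(E_yb)^2$. So $S$ and its derivative in $y$ vanish at $(x^*,y^*)$.

For $h$ with sum zero,

$$\mathrm{Cov}_{y^*}(h,T^{\mathsf T}x)=\frac1{n+1}\sum_{k\ge1}h_kw_k,$$

and $w_1,\dots,w_n$ are affine coordinates on the simplex. We can therefore choose $h$ so that the derivative of $S$ in $x$ vanishes too. Then $h=O(1)$ and $S=O(d^2)$, uniformly for $\gamma\le1$. Note that $M\to\infty$ as $\gamma\to0$.

*Case $d\le1/10$.* Here $x_0x_1=\Omega(1)$, so $P=\Omega(d^2)$ by Lemma 3. Thus $\Psi\ge d^2$ for small $\gamma$.

*Case $d>1/10$.* Here $x_0x_1=O(P)$ by Lemma 3. By (9) and (10), for all large $M$,

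$$R+\tfrac M2P\ge c\,(m(x)+m(y)),$$

with $c=\Omega(1)$ independent of $\gamma$. By the Cauchy–Schwarz and AM–GM inequalities, the last three terms of $S$ sum to at least

$$-\tfrac M2P-O(\gamma+1/M)\,(m(x)+m(y)).$$

So $\Psi\ge\frac c2(m(x)+m(y))$ for small $\gamma$.

Since $d$, $m(x)$ and $m(y)$ are bounded, the two cases prove the lemma. ∎

**Existence of $\pi_i$.** The sum condition and (6) form a $4\times4$ linear system for the entries on rows $2,3,4,5$. At $\rho=0$ it is solved by $e_2$. Its determinant there is, up to sign,

$$\prod_{j=3}^5(a_j-a_2)\cdot\det\big(1,\ a_j,\ (Db)_j\big)_{j=3,4,5}.$$

The numbers $a_3,a_4,a_5$ are equally spaced. As $\theta\to0$, the corresponding $(Db)_j$ tend to $(n-1)^3,(n-2)^3,(n-3)^3$, which are not. So the determinant is bounded away from zero, and $\pi_i=e_2+O(\rho)$.

**Proof of Lemma 5.** If vectors $g,g'$ are extended to the new rows by the $\pi_i$, then $E_xg=E_{\bar x}g$ and

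$$\mathrm{Cov}_x(g,g')=\mathrm{Cov}_{\bar x}(g,g')-\sum_iu_i\,\mathrm{Cov}_{\pi_i}(g,g').\tag{11}$$

By (6), $V_{\pi_i}(a)=\mathrm{Cov}_{\pi_i}(a,Db)=0$. Also, $Tb-Db$ is a constant vector. So (2), (11) and (4) give

$$\langle K,T\rangle=\frac{\mathrm{Cov}_{\bar x}(a,Db)}{n+1}+O(d)=O(d).$$

The vectors $e_0$ and $f$ vanish on the support of $\pi_i$. Hence (11) also gives

$$\Psi^+(x,y)=\Psi(\bar x,y)-M\sum_iu_iV_{\pi_i}(Ty)=\Psi(\bar x,y)+O(\rho d^2).$$

This is zero when $d=0$. If $d\le\theta/2$, then $\bar x$ is a distribution and $m(y)=\Omega(1)$. Lemma 4 then gives $\Psi^+=\Omega(d^2)$ for small $\rho$, which suffices because $\omega=O(1)$.

Now let $d>\theta/2$. Let $\mathcal U$ consist of row $2$ and the new rows. Obtain $\hat x$ from $x$ by moving all the mass of $\mathcal U$ to row $2$. Then $\hat x=\bar x+O(\rho)$, so Lemma 4 gives $\Psi(\hat x,y)=\Omega(m(\hat x)+m(y))$.

Compare $\Psi^+(x,y)$ with $\Psi(\hat x,y)$, expanding the first two terms of (5) over pairs of rows.

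- Pairs not contained in $\mathcal U$ have total weight $m(\hat x)$, and their coefficients change by $O(\rho)$.
- A pair contained in $\mathcal U$ has coefficient at least $M((Q_j-Q_{j'})y)^2$.
- The third term of (5) changes by $O(\rho\,m(y))$.

So for small $\rho$,

$$\Psi^+=\Omega\Big(m(\hat x)+m(y)+\sum_{j<j'\text{ in }\mathcal U}x_jx_{j'}\big((Q_j-Q_{j'})y\big)^2\Big)=\Omega(\omega).$$

Since $d=O(1)$, this proves the lemma. ∎

## B Planting Bilinear Maps: Proof of Theorem 8

Take $G_0$ with $n=8p+r+6$, and write $v=(z_1,\dots,z_p)$. Then $\sum_lv_l=(1+\zeta)/2$, and $\mathrm{Cov}_z(e_l,\sigma)=(1-\zeta)v_l$ for $l\ge1$.

**Reading $u$ from the private rows.** A moving row of $i$ has mass $\theta+\rho u_i+O(d)$. A resting row has mass $\theta+O(d)$.

Define a vector $\alpha^i$ supported on two moving and two resting rows of $i$. Its entries sum to $1/\rho$ on the moving pair and to $-1/\rho$ on the resting pair. On each pair it is orthogonal to $a-E_{x^*}a$. These equations are solvable because the entries of $a$ are distinct. Define $\beta^i$ in the same way on the other four private rows of $i$. Both vectors are zero on the new rows. Then

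$$E_x\alpha^i=u_i+O(d),\qquad\mathrm{Cov}_x(\alpha^i,a)=O(d),\qquad\mathrm{Cov}_x(\alpha^i,f)=O(d),\tag{12}$$

and likewise for $\beta^i$. The last estimate holds because $\alpha^if=0$ and $E_xf=O(d)$. For each row $j$, write $\alpha_j=(\alpha^1_j,\dots,\alpha^p_j)$ and $\beta_j=(\beta^1_j,\dots,\beta^p_j)$.

**The game.** Choose $r$ nonzero, pairwise orthogonal rational vectors in $\mathbb R^{n+1}$ that are orthogonal to $\mathbf 1$, to $b$, and to the $8p$ private rows of $T$. Let them be the columns of $\Phi$. Let $\Phi'$ be obtained by dividing each column $\psi$ by $V_{y^*}(\psi)$. Then $\mathrm{Cov}_{y^*}(\Phi c,\Phi'c')=c\cdot c'$ for all $c,c'\in\mathbb R^r$. Every column $\psi$ of either matrix satisfies

$$E_y\psi=O(d),\qquad\mathrm{Cov}_y(\psi,b)=O(d),\qquad\mathrm{Cov}_y(\psi,T_j)=O(d)\ \text{ for private }j.\tag{13}$$

Define payoff arrays that are zero for $l=0$ and, for $l\ge1$, equal

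$$A_{jkl}=\big(\Phi\,q(\alpha_j,e_l)\big)_k,\qquad B_{jkl}=\big(\Phi'q'(\beta_j,e_l)\big)_k .$$

The game $G$ has payoffs $U_1+\eta A$, $U_2+s\eta'B$ and $U_3$.

Below, $A$ and $B$ denote the matrices obtained by averaging over $z$. Their rows are $\Phi q(\alpha_j,v)$ and $\Phi'q'(\beta_j,v)$. By (3),

$$sC_G=sC_{G_0}+\eta I_A+\eta'I_B-\eta\eta'\langle A,B\rangle,\tag{14}$$

where

$$I_A=\langle A,K\rangle-s\tau M\zeta\langle A,T\rangle+\frac{1-\zeta}{\tau}\,\mathrm{Cov}_x(Ay,Qy),$$

$$I_B=-\langle B,K\rangle-\tau M\zeta\langle B,T\rangle+s\,\frac{1-\zeta}{\tau}\,\mathrm{Cov}_y(B^{\mathsf T}x,T^{\mathsf T}x).$$

**Bounds in terms of $W$.** Every bracket $\langle\cdot,\cdot\rangle$ above is $O(m(x)m(y))$. The entries of $A$ and $B$ are $O(1+\zeta)$. So the last term of $I_B$ is $O((1-\zeta^2)m(y))$.

For the last term of $I_A$, apply Lemma 2 to the rational vectors $Q_j-Q_{j'}$. This gives

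$$|\mathrm{Cov}_x(Ay,Qy)|\le O(1+\zeta)\sum_{j<j'}x_jx_{j'}\,|(Q_j-Q_{j'})y|=O((1+\zeta)\,\omega).$$

Hence $I_A$, $I_B$ and $\langle A,B\rangle$ are all $O(W)$.

**Bounds in terms of $\delta$.** Evaluate $q,q'$ at $(u,v)$, and let $\Theta=\|q\|+\|q'\|$, which is $O(1)$. The matrices $A$ and $B$ are combinations, with $O(1)$ coefficients, of matrices $\alpha^i\psi^{\mathsf T}$ and $\beta^i\psi^{\mathsf T}$. From (2), (12) and (13) we obtain:

- $\langle A,K\rangle$ and $\langle B,K\rangle$ are $O(d^2)$, by the first formula in (2).
- $\langle A,T\rangle$ and $\langle B,T\rangle$ are $O(d)$, by the second formula in (2) and $T^{\mathsf T}x=O(d)$.
- $\mathrm{Cov}_x(Ay,Qy)=O(d^2)$, since it is a combination of the products $E_y\psi\cdot\mathrm{Cov}_x(\alpha^i,Ty+\gamma f)$.
- $A^{\mathsf T}x=\Phi q+O(d)$ and $B^{\mathsf T}x=\Phi'q'+O(d)$.

No row is nonzero in both $A$ and $B$. So (2) gives $-\langle A,B\rangle=\mathrm{Cov}_y(A^{\mathsf T}x,B^{\mathsf T}x)$. Altogether,

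$$I_A=O(\delta^2),\qquad I_B=O(\delta^2+\delta\Theta),\qquad-\langle A,B\rangle=q\cdot q'+O(\delta^2+\delta\Theta).\tag{15}$$

By (7), $I_A=O(W\delta^2)$. Using Proposition 6, fix $\eta$ so that

$$sC_{G_0}+\eta I_A=\Omega(W\delta^2).$$

This choice does not involve $q'$ or $\kappa$.

**Part (a).** By (14) and (15), $sC_G=\eta\eta'\,q\cdot q'$ whenever $\delta=0$. By linearity, this identity holds for every real $q'$.

Suppose $q\cdot q'<0$ at $u,v\ge0$. Rescale so that $u$ is small and $\sum_lv_l=1/2$. Then $x|_{\rm old}=x^*-\sum_iu_i\pi_i$ is nonnegative. Together with $u$, $y=y^*$ and $z=(1/2,v)$, it defines a profile with $\delta=0$. There $sC_G<0$.

**Part (b).** Consider a fully mixed profile, so that $W>0$ and $\Theta>0$. If $d>\theta/2$, then

$$sC_G\ge(\Omega(1)-O(\eta'))\,W>0$$

for small $\eta'$. If $d\le\theta/2$, then for some $c=\Omega(1)$ and $\Lambda=O(1)$,

$$\begin{aligned}sC_G&\ge c\delta^2-\Lambda\eta'(\delta^2+\delta\Theta)+\eta\eta'\kappa\Theta^2\\&\ge\Big(\frac c2-\Lambda\eta'\Big)\delta^2+\eta'\Big(\eta\kappa-\frac{\Lambda^2\eta'}{2c}\Big)\Theta^2 .\end{aligned}$$

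This is positive for small $\eta'$. ∎

## C Hardness: Proof of Theorem 9

Both properties are universal sentences of polynomial size, by (3). So both lie in $\forall\mathbb R$. For hardness it suffices to take $N=3$, because extra players who have constant payoffs and influence nobody do not change $C_G$.

**The source problem.** It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $t_i=1$, $t_i+t_j=t_k$ and $t_it_j=1$ has a solution with all variables in $[1/2,2]$ [AAM18].

Homogenize such a system with a variable $t_0$. Add slack variables and the equations $2t_i=t_0+t_i'$ and $t_i+t_i''=2t_0$. A nonnegative solution with $t_0=0$ must then be zero. Multiply each linear equation by the sum of all variables. We obtain integer quadratic forms $g_1,g_2,\dots$ in a vector $t\in\mathbb R^k$. They have a nonzero common zero $t\ge0$ exactly when the original system is solvable.

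Let

$$g(t)=\Big(4\sum_it_i-1\Big)^2+\sum_ig_i(t)^2 .$$

If the system is unsolvable, then $g$ is positive on $\{t\ge0:\sum_it_i\le1\}$. By [JP09, Theorem 1], an integer quartic in $k$ variables with coefficients of bitsize at most $\ell$ that is positive on this set is at least $2^{-(\ell+2k+3)4^{k+1}}$ there. So we can compute a polynomially bounded integer $J$ such that, in the unsolvable case, $g\ge2^{-2^J}$ on this set.

**The bilinear maps.** Let $u=(t,w_0,\dots,w_J,w_*)$, where $w_*$ is a slack coordinate. Write $|u|$ for the sum of the coordinates. By homogenizing, construct an integer bilinear map $\mathcal R$ such that, for $|u|=1$, the vector $\mathcal R(u,u)$ lists

$$4\sum_it_i-1,\qquad\text{all }g_i(t),\qquad4w_0-1,\qquad2w_{i+1}-w_i^2\quad(0\le i<J).$$

Let $\Gamma$ be the sum of the absolute values of its coefficients. Define

$$\widehat{\mathcal R}(u,v)=\big(4\mathcal R(u,v),\ 4\Gamma(|v|u-|u|v)\big),\qquad q=(\widehat{\mathcal R},\,w_J|v|),\qquad q'=(\widehat{\mathcal R},\,-w_J|v|).$$

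By homogeneity we need only consider $u,v\ge0$ with $|u|=|v|=1$. For these,

$$\|\mathcal R(u,u)\|\le\|\mathcal R(u,v)\|+\Gamma\|u-v\|\le\tfrac12\|\widehat{\mathcal R}(u,v)\|.\tag{16}$$

**Solvable systems.** Scale a common zero so that $\sum_it_i=1/4$. Put $w_0=1/4$ and $w_{i+1}=w_i^2/2$. Choose $w_*\ge0$ so that $|u|=1$, and let $v=u$. Then $q\cdot q'=-w_J^2<0$. By Theorem 8(a), the game is not $s$-expanding.

**Unsolvable systems.** We claim that $\|\mathcal R(u,u)\|>w_J$. Suppose not. Then $2w_{i+1}\le w_i^2+w_J$ for all $i<J$.

Whenever $w_{i+1}\ge w_J$, this gives $w_{i+1}\le w_i^2\le w_i$, and hence $w_i\ge w_J$. By downward induction, $w_{i+1}\le w_i^2$ for all $i<J$. Also $4w_0\le1+w_J\le2$, so $w_J\le2^{-2^J}$. Then

$$g(t)\le\|\mathcal R(u,u)\|^2\le w_J^2<2^{-2^J},$$

a contradiction.

By (16), $\|\widehat{\mathcal R}\|>2w_J$. Therefore

$$q\cdot q'\ge\tfrac34\|\widehat{\mathcal R}\|^2>0,\qquad(\|q\|+\|q'\|)^2\le5\|\widehat{\mathcal R}\|^2 .$$

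Theorem 8(b) applies with $\kappa=1/7$, so the game is strictly $s$-expanding. ∎
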